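# The Best Diagonal Preconditioner Gives the Projected Landweber Method the Worst-Case Rate $k^{-5/22}$ for Uniformly Sampled $\cos^2$ Channels on the Line

Claude

*Autonomous unpublished manuscript*

**Abstract**

Johansson, Elfving, Kozlov, Censor and Granlund train channel representations by a projected Landweber method with a diagonal preconditioner. We determine how far the choice of this preconditioner can improve the method for $\cos^2$ channels on the line with arbitrary centers and widths. We assume that the samples are equally spaced, equally weighted and cover the channels, and that every channel spans at least two sample spacings. The preconditioner must satisfy the usual convergence condition. It may depend on the channels and on the number $k$ of steps, but not on the data. Under the best such choice, the relative residual after $k$ steps from zero exceeds its minimum by an amount of exact order $k^{-5/22}$, in the worst case over channels and data. The upper bound is independent of the number of channels and of the conditioning of the matrix. No such uniform rate holds for the standard preconditioners. For arbitrary sample weights, for tensor-product channels in the plane, and for the unconstrained iteration, none holds for any convergent diagonal preconditioner.

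**Keywords** Projected Landweber, diagonal preconditioner, nonnegative constraint, channel representation, lower bound

## 1 Introduction

This report asks how much a diagonal preconditioner can do for the learning method of Johansson et al. [2004]. In that method a function is fitted by a nonnegative combination of localized kernels, called channels. The coefficients are found by a projected Landweber iteration. One diagonal matrix $D$, computed from the channels, serves for all right-hand sides.

Johansson et al. prove linear convergence without assuming full rank, and propose a family of preconditioners indexed by a positive vector. In their experiments preconditioning makes little difference for regularly placed channels, but helps when the centers and widths are irregular. Their rate does not quantify this case. It depends on the smallest nonzero singular values of the column submatrices, and for irregular channels these can be arbitrarily small.

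We find the best rate that holds for all irregular channel systems at once. We consider $\cos^2$ channels on the line, each at least two sample spacings long and covered by equally spaced samples of equal weight. For every such system and every $k$, some member of the proposed family of preconditioners brings the relative residual to within $Ck^{-5/22}$ of its minimum in $k$ steps, for all data. Here $C$ is an absolute constant. Conversely, for every $k$ there is a system on which every convergent diagonal preconditioner leaves an error of at least $k^{-5/22}/500$ for some data. The worst-case number of steps for accuracy $\delta$ is therefore of order $\delta^{-22/5}$.

The exponent comes from three factors. A point can be covered by channels of $\delta^{-2}$ different scales, all needed at accuracy $\delta$. At each scale, $\delta^{-2/5}$ overlapping shifts can be needed, because the kernel vanishes to second order at the ends of its support and nonnegative coefficients cannot cancel an overshoot. All these channels must share one step size budget. Finally, each of them differs from a combination of finer channels by only a relative amount $\delta$, which costs a further factor $\delta^{-2}$.

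Section 2 formulates the problem and gives two estimates for the iteration. The lower bound is proved in Section 3, and a preconditioner that attains it is constructed in Section 4. Section 5 gives four situations in which no uniform rate exists. Earlier work is discussed at the ends of Sections 2 and 4.

## 2 The Projected Landweber Method for Irregular Channels

For $\alpha<\beta$ define

$$
s_{\alpha,\beta}(z):=\begin{cases}\sin\dfrac{\pi(z-\alpha)}{\beta-\alpha},&\alpha<z<\beta,\\[1mm] 0,&\text{otherwise,}\end{cases}\qquad \Psi_{\alpha,\beta}:=s_{\alpha,\beta}^2 .
$$

This is the kernel of [Johansson et al., 2004, eq. (71)], with center $(\alpha+\beta)/2$ and $\omega=\pi/(\beta-\alpha)$. We call $(\alpha,\beta)$ its *support* and $\ell=\beta-\alpha$ its *length*. The kernel has Lipschitz constant $\pi/\ell$ and is at least $1/2$ on the closed middle half of its support. On the support,

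$$
\frac2\ell\min(z-\alpha,\beta-z)\le s_{\alpha,\beta}(z)\le\frac\pi\ell\min(z-\alpha,\beta-z). \tag{1}
$$

We normalize the sample spacing to one.

**Condition 1** *The channels are $\Psi_j=\Psi_{\alpha_j,\beta_j}$, $j=1,\dots,n$, with real endpoints and $\beta_j-\alpha_j\ge2$. The samples are the integers of a bounded interval containing all the supports, and $A$ is the matrix with entries $a_{ij}=\Psi_j(i)$.*

Vectors of sample values are regarded as functions on $\mathbb Z$, extended by zero. The inner product $\langle\cdot,\cdot\rangle$, the Euclidean norm $\|\cdot\|$ and the norm $\|\cdot\|_1$ of functions always refer to sums over $\mathbb Z$. Zero rows of $A$ do not affect the iteration and may be deleted.

A matrix $D=\operatorname{diag}(d_1,\dots,d_n)$ is *admissible* if all $d_j>0$ and the spectral radius $\rho(DA^TA)=\|D^{1/2}A^T\|^2$ is less than $2$. This is the convergence condition of [Johansson et al., 2004, Theorem 10]. We write $\|x\|_{D^{-1}}^2=\sum_jx_j^2/d_j$, with the corresponding inner product.

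**Algorithm 2** (Projected Landweber Method with a Diagonal Preconditioner).

*Initialization:* $x^0=0$.

*Iterative step:* $x^{k+1}=\max\bigl(x^k-DA^T(Ax^k-b),\,0\bigr)$.

Following [Johansson et al., 2004, eq. (90)], we measure progress by the relative residual. Its worst-case excess after $k$ steps is

$$
E_k(A,D):=\sup_{b\ne0}\frac{\|Ax^k-b\|-\min_{x\ge0}\|Ax-b\|}{\|b\|}.
$$

Theorems 7 and 11 together state that

$$
\tfrac1{500}\,k^{-5/22}\le\sup_A\,\inf_D\,E_k(A,D)\le C\,k^{-5/22},\qquad k\ge1, \tag{2}
$$

where $A$ satisfies Condition 1 and $D$ is admissible. Throughout, $C$ denotes absolute constants, which may change from line to line.

We need two propositions, valid for any matrix $A$. Both rest on the characterization of the projection,

$$
\langle x^{t+1}-x^t,u-x^{t+1}\rangle_{D^{-1}}+\langle Ax^t-b,A(u-x^{t+1})\rangle\ge0\quad\text{for all }u\ge0. \tag{3}
$$

**Proposition 3** *If $\rho(DA^TA)\le1$, then for every $u\ge0$ and $k\ge1$,*

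$$
\|Ax^k-b\|\le\|Au-b\|+k^{-1/2}\|u\|_{D^{-1}}.
$$

**Proof.** Put $e(x)=\frac12\|Ax-b\|^2$. Expanding $e$ at $x^t$, and using convexity, the assumption and (3), we get

$$
\begin{aligned}
e(x^{t+1})&\le e(u)+\langle\nabla e(x^t),x^{t+1}-u\rangle+\tfrac12\|x^{t+1}-x^t\|_{D^{-1}}^2\\
&\le e(u)+\tfrac12\|u-x^t\|_{D^{-1}}^2-\tfrac12\|u-x^{t+1}\|_{D^{-1}}^2 .
\end{aligned}
$$

The choice $u=x^t$ shows that $e(x^t)$ is nonincreasing. Summing over $t<k$ for fixed $u$ gives $e(x^k)\le e(u)+\|u\|_{D^{-1}}^2/(2k)$, and the result follows. ∎

**Proposition 4** *Let $D$ be admissible, and let $x^k$ and $\tilde x^k$ be generated from the data $b$ and $\tilde b$. Then*

$$
\|x^k-\tilde x^k\|_{D^{-1}}^2\le(k+2)\|b-\tilde b\|^2.
$$

**Proof.** Put $h^t=x^t-\tilde x^t$ and $y=b-\tilde b$. Apply (3) to each sequence, with the new iterate of the other as $u$, and add:

$$
\langle h^{t+1}-h^t,h^{t+1}\rangle_{D^{-1}}+\langle Ah^t-y,Ah^{t+1}\rangle\le0.
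$$

With $p=(h^{t+1}+h^t)/2$ and $q=h^{t+1}-h^t$, this reads

$$
\tfrac12\|h^{t+1}\|_{D^{-1}}^2-\tfrac12\|h^t\|_{D^{-1}}^2+\Bigl(\tfrac12\|q\|_{D^{-1}}^2-\tfrac14\|Aq\|^2\Bigr)\le\langle y,Ap\rangle-\|Ap\|^2+\tfrac12\langle y,Aq\rangle .
$$

The term in parentheses is nonnegative by admissibility, and $\langle y,Ap\rangle-\|Ap\|^2\le\|y\|^2/4$. Summing over $t<k$,

$$
\tfrac12\|h^k\|_{D^{-1}}^2\le\tfrac k4\|y\|^2+\tfrac12\langle y,Ah^k\rangle\le\tfrac{k+2}4\|y\|^2+\tfrac18\|Ah^k\|^2 .
$$

The last term is at most $\frac14\|h^k\|_{D^{-1}}^2$. ∎

We close the section by comparing (2) with known estimates. Proposition 3 is the standard argument for gradient projection, see [Beck and Teboulle, 2009, Theorem 3.1]. Data perturbations in the projected iteration were studied by Eicke [1992] and Elfving et al. [2012]. We included Proposition 4 because we need a constant that stays bounded as $\rho(DA^TA)\to2$.

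For $A\ge0$ and $u\ge0$ we have

$$
\sum_ju_j^2\|\Psi_j\|^2\le\|Au\|^2. \tag{4}
$$

With $d_j=1/(n\|\Psi_j\|^2)$, Proposition 3 and (4) give $E_k\le\sqrt{n/k}$, which deteriorates with the number of channels. The linear rates of Johansson et al. [2004] and Necoara et al. [2019] depend on the conditioning of the problem. Work on optimal diagonal scaling [van der Sluis, 1969; Jambulapati et al., 2020; Qu et al., 2022] minimizes the condition number, and two nearly equal channels make this arbitrarily large under every scaling. None of these results gives a rate uniform over channel systems. To our knowledge both inequalities in (2) are new.

## 3 The Lower Bound

We build a system with many levels, in which the finer channels avoid small holes inside the coarser ones. Fix an integer $N\ge2$ and put

$$
J:=N^5,\qquad\Lambda:=16N^5,\qquad\ell_l:=N\Lambda^l,\qquad L:=\ell_{J+1}.
$$

For $1\le l\le J$, the *holes of level $l$* are the intervals $[i\ell_l/2,\ i\ell_l/2+\ell_{l-1})$, $i\in\mathbb Z$. For $0\le l\le J$, the *candidates of level $l$* are the kernels $\Psi_{\alpha,\alpha+\ell_l}$ with $\alpha\in(\ell_l/N)\mathbb Z$. Since $\sum_{r=0}^{N-1}\sin^2(\phi+\pi r/N)=N/2$, the candidates of any one level sum to the constant $N/2$.

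The system consists of those candidates whose support lies in $(0,L)$ and meets no hole of a higher level than their own. It satisfies Condition 1, and we denote its matrix by $A_N$.

**Proposition 5** *If $D$ is admissible for $A_N$, then some channel $\Psi_j$ of a level $l\ge1$ satisfies $d_j\ell_l\le16N^{-6}$.*

**Proof.** At least $\frac34NL/\ell_l$ candidates of level $l$ are supported in $(0,L)$. For $i>l$, there are $2L/\ell_i$ holes of level $i$ that meet $(0,L)$, and each meets at most $2N\ell_{i-1}/\ell_l$ of these supports. The holes therefore exclude at most $4JNL/(\Lambda\ell_l)=\frac14NL/\ell_l$ candidates. Thus the lengths of the channels of each level sum to at least $NL/2$. Over the levels $1,\dots,J$ they sum to at least $N^6L/2$.

A channel with integer endpoints and length $\ell\ge2$ has $\|\Psi_j\|_1=\ell/2$. Applying $D^{1/2}A_N^T$ to the indicator of $\{1,\dots,L\}$ gives $\sum_jd_j(\beta_j-\alpha_j)^2\le8L$. Comparison of the two sums proves the claim. ∎

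**Proposition 6** *Let $\Psi_j$ be a channel of $A=A_N$ of level $l\ge1$, and put $\ell=\ell_l$. There are nonzero vectors $b,\tilde b\in\{Ax\mid x\ge0\}$, of norm at most $\sqrt\ell$, such that $\|b-\tilde b\|^2\le9\ell/\Lambda$ and, for every $x\ge0$,*

$$
x_j\ge\tfrac14\ \Longrightarrow\ \|Ax-\tilde b\|\ge\frac{\sqrt\ell}{32N^{5/2}}, \tag{5}
$$

$$
x_j\le\tfrac34\ \Longrightarrow\ \|Ax-b\|\ge\frac{\sqrt\ell}{48N^{5/2}}. \tag{6}
$$

**Proof.** Let $(\alpha,\beta)$ be the support of $\Psi_j$, and put $\ell'=\ell/\Lambda$. Both $\alpha$ and $\ell/4$ are multiples of $\ell'$. Hence the support meets exactly two holes of level $l$, and one of them, say $H$, lies in its middle half. The hole $H$ contains $\ell'$ samples, and $\Psi_j\ge1/2$ on it.

Define

$$
b:=\Psi_j,\qquad\tilde b:=\frac2N\sum_i\Psi_j(\alpha_i)\Psi_i,
$$

where the sum runs over the candidates of level $l-1$ whose support lies in $(\alpha,\beta)$ and avoids the holes of level $l$. All these candidates belong to the system. Both vectors have values in $[0,1]$ and vanish outside $(\alpha,\beta)$, so their norms are at most $\sqrt\ell$.

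For all but at most $8\ell'$ samples $z\in(\alpha,\beta)$, the interval $(z-\ell',z+\ell')$ lies in $(\alpha,\beta)$ and avoids both holes. At such a sample, $\tilde b(z)$ is a convex combination of values of $\Psi_j$ at points within $\ell'$ of $z$. Hence $|b(z)-\tilde b(z)|\le\pi/\Lambda$ there, and

$$
\|b-\tilde b\|^2\le8\ell'+\pi^2\ell/\Lambda^2\le9\ell/\Lambda .
$$

Since $\|b\|^2\ge\ell/8$, this also shows that $\tilde b\ne0$.

If $x_j\ge1/4$, then on $H$ we have $Ax\ge1/8$ and $\tilde b=0$. Thus $\|Ax-\tilde b\|\ge\sqrt{\ell'}/8$, which is (5).

To prove (6), we first show that the other channels cannot fill $H$ without spilling outside $(\alpha,\beta)$. Precisely, for $i\ne j$, $z\in H$ and $0\le t<\ell/(2N)$,

$$
\Psi_i(z)\le N^2\bigl(\Psi_i(\alpha-t)+\Psi_i(\beta+t)\bigr). \tag{7}
$$

Channels of level below $l$ vanish on $H$, so two cases remain.

*Case I. $\Psi_i$ has level $l$.* If $\Psi_i(z)>0$, then $\Psi_i$ is a shift of $\Psi_j$ by at least $\ell/N$ and at most $3\ell/4$. One of the points $\alpha-t$, $\beta+t$ therefore lies in its support, at distance at least $\ell/(2N)$ from both endpoints. By (1), $\Psi_i\ge N^{-2}$ at that point.

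*Case II. $\Psi_i$ has level above $l$.* If its center is outside $[\alpha-t,\beta+t]$, then $\Psi_i$ is monotone on this interval, and (7) follows. Otherwise both ends of the interval lie in the middle half of the support of $\Psi_i$, and the two values sum to at least $1$.

Now put $f=\sum_{i\ne j}x_i\Psi_i$ and $R=\|Ax-b\|$. Outside $(\alpha,\beta)$ we have $f=Ax-b$. Multiply (7) by $x_i$, sum over $i\ne j$, and average over the $\ell/(2N)$ integers $t$. The Cauchy–Schwarz inequality gives

$$
f(z)\le N^2\cdot\frac{2N}\ell\cdot\sqrt{\frac\ell N}\;R=\frac{2N^{5/2}R}{\sqrt\ell},\qquad z\in H.
$$

If $x_j\le3/4$, then $b-Ax\ge\frac18-f$ on $H$. Consequently

$$
\frac{4N^{5/2}R}{\sqrt\ell}=\frac R{\sqrt{\ell'}}\ge\frac18-\frac{2N^{5/2}R}{\sqrt\ell},
$$

which is (6). ∎

**Theorem 7** *For every $k\ge1$ there is a matrix $A$ satisfying Condition 1 such that*

$$
E_k(A,D)\ge\tfrac1{500}\,k^{-5/22}\quad\text{for every admissible }D.
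$$

*The bound holds already for data of the form $b=Ax$ with $x\ge0$.*

**Proof.** Take $A=A_N$ with $N=\lceil(36(k+2))^{1/11}\rceil$, so that $2\le N\le2.54\,k^{1/11}$. Given $D$, choose $j$ by Proposition 5 and then $b,\tilde b$ by Proposition 6. By Proposition 4,

$$
(x_j^k-\tilde x_j^k)^2\le d_j(k+2)\frac{9\ell}\Lambda\le\frac{9(k+2)}{N^{11}}\le\frac14 .
$$

Hence $\tilde x_j^k\ge1/4$ or $x_j^k\le3/4$. Both problems have minimal residual zero, so (5) or (6) gives $E_k(A,D)\ge N^{-5/2}/48\ge k^{-5/22}/500$. ∎

## 4 A Preconditioner That Attains the Lower Bound

Let $A$ satisfy Condition 1 and fix $0<\varepsilon\le1$. We shall *retain* a subfamily of channels whose average overlap is at most $C\varepsilon^{-6/5}$, and which reproduces every nonnegative combination of channels with relative error at most $C\sqrt\varepsilon$. The preconditioner is concentrated on this subfamily.

### 4.1 Selection of the Channels

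We use the two dyadic grids

$$
\{2^i[m,m+1)\mid i,m\in\mathbb Z\},\qquad\{2^i\bigl([m,m+1)+(-1)^i/3\bigr)\mid i,m\in\mathbb Z\}.
$$

In each grid, any two intervals are nested or disjoint. An interval $Q$ of length $|Q|\ge1$ contains exactly $|Q|$ integers.

Given a channel of length $\ell$, choose $i$ with $3\ell\le2^i<6\ell$. At this scale the endpoints of the two grids are at least $2^i/3$ apart, so the support lies in an interval $Q$ of length $2^i$ from one of them. Fix such a $Q$ and call it the *node* of the channel. The node of $\Psi_j$ is denoted by $Q_j$. Note that $|Q_j|\ge8$. The middle half of the support contains at least $\ell/4$ integers, so

$$
\|\Psi_j\|_1\ge\|\Psi_j\|^2\ge|Q_j|/96. \tag{8}
$$

The middle half also contains a point $z_Q=\inf Q+r|Q|/12$ with $r\in\{1,\dots,11\}$. Sorting the channels by grid and by $r$ divides them into $22$ classes. **Until Theorem 11 we work within one class.** All channels of a node $Q$ then have the same point $z_Q$ in the middle half of their supports.

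For a node $Q$, let $\Phi_Q$ be the mean of two of its channels, one with the smallest left endpoint and one with the largest right endpoint. The two may coincide. Then $0\le\Phi_Q\le1_Q$, the Lipschitz constant of $\Phi_Q$ is at most $20/|Q|$, and

$$
\Psi_j\le20\,\Phi_{Q_j}. \tag{9}
$$

To verify (9), let $\Psi_j$ have length $\ell$ and node $Q$, and let $\alpha_j<z\le z_Q$. By (1), the square root of the leftmost channel at $z$ is at least $\min((z-\alpha_j)/\ell,\,1/2)\ge\sqrt{\Psi_j(z)}/\pi$. The case $z\ge z_Q$ is symmetric, and $2\pi^2<20$.

We now build a set $\mathcal S$ of *selected* nodes, going through the nodes in order of increasing length. Put $\gamma=1/44$. On reaching $Q$, define

$$
S_Q:=\sum_{P\in\mathcal S,\,P\subsetneq Q}\Phi_P,\qquad g_Q:=\Phi_Qe^{-\gamma S_Q},\qquad h_Q:=\sum_{P\in\mathcal S,\,P\subsetneq Q}\frac{|P|}{|Q|}\,g_P,
$$

$$
\tau_Q:=\frac{1+\|g_Q\|_1+\|h_Q\|_1}{25|Q|}.
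$$

We select $Q$ if $\tau_Q\ge\varepsilon$. The number $\tau_Q$ measures how much of a channel of $Q$ cannot be supplied by the finer selected nodes.

The selected nodes that contain a given point form a chain, and $\Phi_P\le1$. Comparison with an integral therefore gives

$$
\sum_{P\in\mathcal S}g_P\le e^\gamma\int_0^\infty e^{-\gamma t}\,dt<46.
$$

It follows that $h_Q\le23$ and $\tau_Q\le1$. Also $\sum_{Q\supsetneq P}|P|/|Q|\le1$, and an interval $Q_0$ of the grid contains at most $|Q_0|$ nodes. Hence

$$
\sum_{Q\in\mathcal S,\,Q\subseteq Q_0}\tau_Q|Q|\le\frac{1+2\cdot46}{25}\,|Q_0|\le4|Q_0|. \tag{10}
$$

For a selected node $Q$ put

$$
\sigma:=(\varepsilon/\tau_Q)^{3/5}\le1,\qquad\zeta:=\tau_Q^{1/5}\le1. \tag{11}
$$

Divide the square $\overline Q\times\overline Q$ of endpoint pairs $(\alpha,\beta)$ into at most $4/(\sigma^2\zeta)$ rectangles, with sides at most $\sigma\zeta|Q|$ in $\alpha$ and $\sigma|Q|$ in $\beta$. In each rectangle that contains channels of $Q$, retain one with the smallest $\beta$. Retain also the channels that form $\Phi_Q$. Since $1/(\sigma^2\zeta)=\varepsilon^{-6/5}\tau_Q\ge1$, the number retained at $Q$ is

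$$
n_Q\le6\,\varepsilon^{-6/5}\tau_Q. \tag{12}
$$

No channel is retained at an unselected node.

### 4.2 Approximation by the Retained Channels

The first lemma fills a function from below by finer channels.

**Lemma 8** *Let $Q$ be a node, and let $F\ge0$ vanish outside $Q$ and have Lipschitz constant at most $\lambda/|Q|$. There is a nonnegative combination of the $\Phi_P$, with $P\in\mathcal S$ and $P\subsetneq Q$, whose subtraction from $F$ leaves a remainder $r$ with*

$$
0\le r\le F,\qquad r\le Fe^{-\gamma S_Q}+\lambda h_Q.
$$

**Proof.** Start with $r=F$ and go through these nodes $P$ in order of decreasing length. At $P$, let $m_P$ be the infimum of the current $r$ over the real interval $P$, and subtract $2\gamma m_P\Phi_P$. The remainder stays nonnegative, and on $P$ it stays at least $\frac{21}{22}m_P$.

When $P$ is reached, only nodes $P'\supsetneq P$ have changed $r$ on $P$. If $|P'|=2^i|P|$, then $m_{P'}\le(22/21)^im_P$. The oscillation of $r$ on $P$ is therefore at most

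$$
\lambda\frac{|P|}{|Q|}+\frac1{22}\sum_{i\ge1}\Bigl(\frac{22}{21}\Bigr)^im_P\cdot\frac{20}{2^i}=\lambda\frac{|P|}{|Q|}+m_P .
$$

Thus $2m_P\ge r-\lambda|P|/|Q|$ on $P$, and the new remainder is at most

$$
r\,e^{-\gamma\Phi_P}+\lambda\frac{|P|}{|Q|}\Phi_P.
$$

Iterating this inequality along the chain of nodes that contain a given point proves the lemma. ∎

**Proposition 9** *For every channel $\Psi_j$ there is a nonnegative combination of retained channels of the form $\Psi_j+o_j-r_j$, where $o_j$ and $r_j$ vanish outside $Q_j$ and*

$$
0\le r_j\le1,\qquad\|r_j^{11/6}\|_1\le C\varepsilon|Q_j|, \tag{13}
$$

$$
0\le o_j\le C\varepsilon^{2/5},\qquad\|o_j\|_1\le C\varepsilon^{3/5}|Q_j|. \tag{14}
$$

**Proof.** Write $Q=Q_j$.

*Case I. $Q$ is not selected.* Apply Lemma 8 to $F=\Psi_j$ with $\lambda=20$, and put $o_j=0$. By (9), the remainder satisfies $r_j\le20(g_Q+h_Q)$. Hence $\|r_j\|_1\le500\,\tau_Q|Q|\le500\,\varepsilon|Q|$. Since $r_j\le1$, this gives (13).

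*Case II. $Q$ is selected.* Write $\Psi_j=s^2$ with $s=s_{\alpha,\beta}$. Let $\hat s^2$, with $\hat s=s_{\hat\alpha,\hat\beta}$, be the channel retained for its rectangle. Then

$$
|\hat\alpha-\alpha|\le\sigma\zeta|Q|,\qquad0\le\beta-\hat\beta\le\sigma|Q|.
$$

Both left endpoints are at most $z_Q-|Q|/24$, and both right endpoints are at least $z_Q+|Q|/24$. Moving one pair of endpoints to the other therefore keeps the length between $|Q|/12$ and $|Q|$. The function $s_{0,1}$ and the derivative of $\Psi_{0,1}$ are Lipschitz on $\mathbb R$. It follows that

$$
|s-\hat s|\le C\sigma,\qquad|\hat s-s_{\alpha,\hat\beta}|\le C\sigma\zeta,\qquad\Bigl|\frac d{dz}(s^2-\hat s^2)\Bigr|\le\frac{C\sigma}{|Q|}. \tag{15}
$$

Since $\sin(t)/t$ decreases on $(0,\pi]$,

$$
s_{\alpha,\hat\beta}\le\frac{\beta-\alpha}{\hat\beta-\alpha}\,s\le(1+12\sigma)s.
$$

With $\theta:=1/(1+13\sigma)$ we obtain

$$
\theta\hat s\le(1-\sigma/14)\,s+C\sigma\zeta. \tag{16}
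$$

Let $F$ and $o_j$ be the positive and negative parts of $s^2-\theta^2\hat s^2$.

Where $o_j>0$ we have $s<\theta\hat s$. Then (16) gives $s\le C\zeta$, $0<\hat s\le C\zeta$, and

$$
o_j=(\theta\hat s-s)(\theta\hat s+s)\le C\sigma\zeta^2 .
$$

By (1), such points lie within $C\zeta|Q|$ of $\hat\alpha$ or $\hat\beta$. At most $C\zeta|Q|$ of them are integers, because $\zeta|Q|\ge\tau_Q|Q|\ge1/25$. By (11), $\sigma\zeta^2\le\varepsilon^{2/5}$ and $\sigma\zeta^3=\varepsilon^{3/5}$. This proves (14).

Next, $F\le s^2$, and (15) gives $F\le C\sigma s$. Using (9),

$$
F^{11/6}=F^{1/6}F^{5/3}\le C\sigma^{5/3}s^2\le C\sigma^{5/3}\Phi_Q.
$$

By (15), Lemma 8 applies to $F$ with $\lambda=C\sigma$. Its remainder $r_j$ lies in $[0,1]$. Since $h_Q\le23$ and $\sigma\le1$,

$$
r_j^{11/6}\le CF^{11/6}e^{-\gamma S_Q}+C(\sigma h_Q)^{11/6}\le C\sigma^{5/3}(g_Q+h_Q).
$$

Summation gives (13), because $\sigma^{5/3}\tau_Q=\varepsilon$. The required combination is $\theta^2\hat s^2+(F-r_j)=\Psi_j+o_j-r_j$. ∎

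We must also show that these errors do not accumulate over the scales.

**Lemma 10** *Let $x_j\ge0$, $0\le f_j\le1_{Q_j}$ and $\|f_j^{11/6}\|_1\le\kappa|Q_j|$ for all $j$. Then*

$$
\Bigl\|\sum_jx_jf_j\Bigr\|\le C\sqrt\kappa\,\Bigl\|\sum_jx_j\Psi_j\Bigr\| .
$$

**Proof.** Put $U=\sum_jx_j1_{Q_j}$ and $U_j=\sum_{i:\,Q_i\supseteq Q_j}x_i$. The number $U_j$ is at most $U$ at every point of $Q_j$. Let $B_j\subseteq Q_j$ be sets containing at most $\mu|Q_j|$ integers. Intersecting nodes are nested, so

$$
\Bigl\|\sum_jx_j1_{B_j}\Bigr\|^2\le2\mu\sum_jx_j|Q_j|U_j\le2\mu\|U\|^2. \tag{17}
$$

The sets $B_j=\{f_j>t\}$ satisfy this assumption with $\mu=\kappa t^{-11/6}$. Writing $f_j=\int_0^11_{\{f_j>t\}}\,dt$, we get

$$
\Bigl\|\sum_jx_jf_j\Bigr\|\le\sqrt{2\kappa}\,\|U\|\int_0^1t^{-11/12}\,dt=12\sqrt{2\kappa}\,\|U\|.
$$

Finally, the first inequality of (17) with $B_j=Q_j$, together with (8), gives $\|U\|^2\le192\,\langle\sum_jx_j\Psi_j,U\rangle$. Hence $\|U\|\le192\,\|\sum_jx_j\Psi_j\|$. ∎

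### 4.3 Rate of Convergence

We use the dyadic Carleson embedding theorem, see, e.g., [Nazarov et al., 1999]. It concerns numbers $\mu_Q\ge0$, indexed by a dyadic grid, that satisfy $\sum_{Q\subseteq Q_0}\mu_Q\le K|Q_0|$ for all $Q_0$ in the grid. It states that

$$
\sum_Q\mu_Q\Bigl(\frac1{|Q|}\int_Q|y|\Bigr)^2\le4K\int_{\mathbb R}y^2\qquad\text{for all }y\in L^2(\mathbb R). \tag{18}
$$

A function on $\mathbb Z$ can be extended to be constant on the grid intervals of length one. When only intervals with $|Q|\ge1$ occur, (18) therefore holds with sums over $\mathbb Z$ in place of integrals.

**Theorem 11** *Let $A$ satisfy Condition 1 and let $k\ge1$. There is a vector $v>0$, depending only on the channels and on $k$, such that*

$$
D=\operatorname{diag}(v)\operatorname{diag}^{-1}(A^TAv) \tag{19}
$$

*satisfies $\rho(DA^TA)=1$ and $E_k(A,D)\le Ck^{-5/22}$.*

**Proof.** Carry out the selection in each of the $22$ classes. Within a class, (10), (12) and (18), with $\mu_Q=n_Q|Q|$, give

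$$
\sum_{j\text{ retained}}\frac{\langle\Psi_j,y\rangle^2}{|Q_j|}\le96\,\varepsilon^{-6/5}\|y\|^2\qquad\text{for all }y.
$$

Put $d_j=\varepsilon^{6/5}/(44\cdot96\,|Q_j|)$ for the retained channels. Together they contribute at most $1/2$ to $\|D^{1/2}A^T\|^2$. Give the other channels positive $d_j$ so small that $\rho(DA^TA)\le1$.

The matrix $A^TA$ is a direct sum of irreducible nonnegative blocks. On each block, divide $D$ by the spectral radius of the corresponding block of $DA^TA$. No $d_j$ decreases, and now $\rho(DA^TA)=1$. The Perron–Frobenius theorem gives $v>0$ with $DA^TAv=v$, which is (19).

Let $x^*$ minimize $\|Ax-b\|$ over $x\ge0$. The vector $Ax^*$ is the projection of $b$ onto a convex cone, so $\|Ax^*\|\le\|b\|$. By nonnegativity, the part of $Ax^*$ that comes from one class also has norm at most $\|b\|$.

Replace every channel in $Ax^*$ by the combination of Proposition 9. This gives a vector $u\ge0$, supported on the retained channels. In each class, apply Lemma 10 to the functions $r_j$ with $\kappa=C\varepsilon$, and to the functions $o_j/(C\varepsilon^{2/5})$ with $\kappa=C\varepsilon^{1/5}$. We obtain

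$$
\|Au-Ax^*\|\le C\bigl(\varepsilon^{1/2}+\varepsilon^{2/5}\varepsilon^{1/10}\bigr)\|b\|\le C\varepsilon^{1/2}\|b\|.
$$

By (8) and (4),

$$
\|u\|_{D^{-1}}^2\le C\varepsilon^{-6/5}\sum_ju_j^2\|\Psi_j\|^2\le C\varepsilon^{-6/5}\|Au\|^2\le C\varepsilon^{-6/5}\|b\|^2.
$$

Proposition 3 now yields

$$
E_k(A,D)\le C\bigl(\varepsilon^{1/2}+\varepsilon^{-3/5}k^{-1/2}\bigr), \tag{20}
$$

and we choose $\varepsilon=k^{-5/11}$. ∎

**Remark 12** One preconditioner serves for all $k$ at the cost of a logarithm. Let $D_i$ be the matrix constructed for $\varepsilon=2^{-i}$, and put $D=\sum_{i\ge1}D_i/(i(i+1))$. Then $\rho(DA^TA)\le1$, and for every $i$ the bound (20) holds with its second term multiplied by $i+1$. Taking $i=1+\lfloor\frac5{11}\log_2k\rfloor$ gives $E_k(A,D)\le Ck^{-5/22}\log(2k)$ for all $k\ge1$.

Formula (19) is the family proposed in [Johansson et al., 2004, eq. (84)]. That family is therefore rich enough to attain the best worst-case rate of all admissible diagonal matrices. Since $D$ does not depend on $b$, the triangle inequality extends Theorem 11 to a whole linkage matrix, with the residual measured in the Frobenius norm.

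Several of our tools come from harmonic analysis. Keeping a set only when a fixed part of it is not yet covered is the selection principle of Córdoba and Fefferman [1975]. Shifted dyadic grids and packing conditions such as (10) are standard, see [Lerner and Nazarov, 2019]. In the present problem covering is not enough, since a discarded channel must be reproduced with nonnegative coefficients. Lemma 8 and the unequal rectangles defined by (11) serve this purpose.

## 5 Cases Without a Uniform Rate

We now show that the uniform rate depends on the choice of preconditioner, on the constraint, on the weights and on the dimension. In parts (ii)–(iv) below, the system is chosen first and $D$ is then any admissible diagonal matrix.

**Proposition 13** *For every $k\ge1$, each of the following settings contains a channel system with $E_k\ge1/6$.*

*(i) Condition 1 holds, and $D$ is given by (19) with $v=\mathbf 1$ or $v=A^T\mathbf 1$, or is an admissible multiple of $I$ or of $\operatorname{diag}(\|\Psi_j\|^{-2})$.*

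*(ii) Condition 1 holds, but the constraint $x\ge0$ is removed from both the problem and the iteration.*

*(iii) Condition 1 holds, but the samples carry positive diagonal weights $W$, so that $A$ and $b$ are replaced by $W^{1/2}A$ and $W^{1/2}b$.*

*(iv) The samples lie on $\mathbb Z^2$, and the channels are products $\Psi_{\alpha,\beta}(z_1)\Psi_{\alpha',\beta'}(z_2)$ with two independent lengths.*

**Proof.** In (i), (iii) and (iv) we take $b$ to be a column $a^j$ of the matrix. The minimal residual is then zero, and nonnegativity of the matrix and the iterates gives

$$
x_j^k\le k\,d_j\|a^j\|^2. \tag{21}
$$

(i) Take $\Psi_1=\Psi_{0,4}$ and $4k$ copies of $\Psi_{1,5}$. All columns have sum $2$ and squared norm $3/2$, and $\langle\Psi_{0,4},\Psi_{1,5}\rangle=1$. Each of the listed choices has $d_1\le1/(3k)$. For $b=\Psi_1$, (21) gives $x_1^k\le1/2$. The residual at the sample $1$ is then at least $1/4>\|b\|/6$.

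(ii) Take $\Psi_1=\Psi_{0,4}$ and $\Psi_2=\Psi_{t,4+t}$ with small $t>0$. Let $b$ be a unit vector in the span of the columns, orthogonal to $\Psi_1$. The matrix $I-DA^TA$ is nonexpansive in $\|\cdot\|_{D^{-1}}$, and $d_2\|\Psi_2\|^2<2$. Hence

$$
\|Ax^k\|\le\sqrt2\,k\,\|D^{1/2}A^Tb\|\le2k\,\|\Psi_2-\Psi_1\|/\|\Psi_2\|,
$$

which is below $1/2$ for small $t$.

(iii) Put $n=24k$, and let $\Psi_j$ have support $(-t^{\,n+1-j},\,j+1)$ with small $t>0$. Give sample $0$ the weight $1$, and sample $j$ the weight $(\Psi_j(0)/\Psi_j(j))^2$ for $1\le j\le n$. Divide column $j$ of $W^{1/2}A$ by $\Psi_j(0)$. This column scaling can be absorbed in $D$.

Row $0$ now consists of ones, and row $j$ has a one in column $j$ and zeros to its left. For $i>j$ we have $\Psi_j(0)/\Psi_i(0)\to0$ as $t\to0$, so the remaining entries are at most $1/(10n)$ for small $t$. In particular $\|a^j\|^2\le3$. Row $0$ and admissibility imply $\sum_jd_j<2$, so some $d_j<2/n$. For $b=a^j$, (21) gives $x_j^k\le1/4$. If $R$ is the norm of the residual, row $0$ gives $\sum_ix_i^k\le1+R$, and row $j$ gives $R\ge\frac34-(1+R)/10$. Thus $R>1/2>\|b\|/6$.

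(iv) Put $p=16k$ and $L=4^p$. For each $l=1,\dots,p$, tile $[0,L]^2$ by rectangles of size $4^l\times4^{p+1-l}$, and place a product channel on each. There are $pL/4$ channels, each with $\|a^j\|^2\le\|a^j\|_1=L$. Applying $D^{1/2}A^T$ to the indicator of $\{1,\dots,L\}^2$ gives $\sum_jd_j\le2$. By (21), for some $j$ the data $b=a^j$ give $x_j^k\le8k/p=1/2$.

A kernel of length at least $4h$ satisfies $\Psi(z)\le\Psi(z-h)+\Psi(z+h)$. Indeed, if $z$ is at distance at least $h/2$ from the center $c$, then one of $z\pm h$ is no farther from $c$ than $z$ is. Otherwise the right-hand side equals $1+\cos(2\omega(z-c))\cos(2\omega h)\ge1$.

Let $B$ be the open rectangle of $a^j$. Every other channel whose support meets $B$ is at least four times as long as $B$ in one direction. On $B$, the function $f=\sum_{i\ne j}x_i^ka^i$ is therefore bounded by the sum of its values at the corresponding points of the four adjacent translates of $B$. On those translates $f$ equals the residual. Hence $\|f1_B\|\le2\|Ax^k-b\|$, and

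$$
\tfrac12\|b\|\le(1-x_j^k)\|b\|\le\|Ax^k-b\|+\|f1_B\|\le3\|Ax^k-b\|. \qquad∎
$$

## 6 Conclusions and Discussion

Under Condition 1, a suitable diagonal preconditioner makes the convergence of the fit independent of the number, position and width of the channels, and $k^{-5/22}$ is the best rate with this property. Proposition 13(ii) gives a precise sense in which the nonnegativity constraint regularizes the problem, since without it no uniform rate exists. The two vectors $v$ suggested in [Johansson et al., 2004, eq. (83)] do not achieve a uniform rate.

The results concern the fit $Ax^k$ and say nothing about convergence of the coefficients. They are worst-case statements. The system of Section 3 has on the order of $k^{5/11}$ levels, and its size is exponential in that number, up to a logarithmic factor in the exponent. We have not determined the best rate when the ratio of the channel lengths is bounded, nor tried to make the constants small.

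The lower bound applies to Algorithm 2 with a fixed diagonal matrix chosen before the data are seen. Other algorithms can be faster. For example, the randomized coordinate method of Diakonikolas et al. [2022] has an accelerated, scale-invariant guarantee for every nonnegative matrix. Theorem 7 shows that a worst-case rate better than $k^{-5/22}$ requires such a change of method, or a preconditioner that is nondiagonal, varies between steps, or depends on the data.

## References

A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.*, 2:183–202, 2009.

A. Córdoba and R. Fefferman. A geometric proof of the strong maximal theorem. *Ann. of Math.*, 102:95–100, 1975.

J. Diakonikolas, C. Li, S. Padmanabhan, and C. Song. A fast scale-invariant algorithm for non-negative least squares with non-negative data. arXiv:2203.03808, 2022.

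B. Eicke. Iteration methods for convexly constrained ill-posed problems in Hilbert space. *Numer. Funct. Anal. Optim.*, 13:413–429, 1992.

T. Elfving, P. C. Hansen, and T. Nikazad. Semiconvergence and relaxation parameters for projected SIRT algorithms. *SIAM J. Sci. Comput.*, 34:A2000–A2017, 2012.

A. Jambulapati, J. Li, C. Musco, A. Sidford, and K. Tian. Fast and near-optimal diagonal preconditioning. arXiv:2008.01722, 2020.

B. Johansson, T. Elfving, V. Kozlov, Y. Censor, and G. Granlund. The application of an oblique-projected Landweber method to a model of supervised learning. Report, Linköping University, September 2004.

A. K. Lerner and F. Nazarov. Intuitive dyadic calculus: the basics. *Expo. Math.*, 37:225–265, 2019.

F. Nazarov, S. Treil, and A. Volberg. The Bellman functions and two-weight inequalities for Haar multipliers. *J. Amer. Math. Soc.*, 12:909–928, 1999.

I. Necoara, Yu. Nesterov, and F. Glineur. Linear convergence of first order methods for non-strongly convex optimization. *Math. Program.*, 175:69–107, 2019.

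Z. Qu, W. Gao, O. Hinder, Y. Ye, and Z. Zhou. Optimal diagonal preconditioning. arXiv:2209.00809, 2022.

A. van der Sluis. Condition numbers and equilibration of matrices. *Numer. Math.*, 14:14–23, 1969.
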